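# Stabilizing delay sets of multi-delay stochastic systems with multiplicative control-dependent noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which sets of constant input delays can be the set on which a discrete-time system with independent control-dependent noises is mean-square stabilizable. The data are rational, the state matrix is invertible, and the controller may depend on the delays. We prove that these sets are exactly the Boolean combinations of positivity sets of exponential polynomials, and that one scalar noise suffices to produce each of them. As an application, we show that no algorithm decides whether the delay margin is finite. This holds for three delays, one noise, bounded dimensions and any fixed variance in $(0,1]$. Without noise, the margin is computable for any number of delays.

## I. Introduction

Systems with input delays and multiplicative noises model control over unreliable networks, and their stabilization is well understood when the delays are given. Riccati-type criteria were obtained for one delay in [2] and for several delays in [3], and correlated channel uncertainties were treated in [4]. Tan, Zhang, Sui and Wong [1] reduced the multi-delay problem to one linear matrix inequality whose Lyapunov variable has the order of the plant.

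Much less is known about the dependence on the delays. In [1] it is asked how the delay margin of a multi-delay stochastic system can be calculated. The answer there covers one delay, with an undelayed input that acts only through noise. The stabilizing delays then form an initial interval, whose length has a logarithmic formula in the diagonal case. In general, however, copies of an input that arrive at different times can reinforce or cancel each other. This suggests a question that does not seem to have been asked: *which sets occur as the set of stabilizing delays?*

We answer this question for rational systems with an invertible state matrix (Theorem 1). The answer implies that the delay margin with three delays is uncomputable, however small the positive noise variance is (Theorem 2). At variance zero it is computable (Theorem 3).

The closest negative results known to us are the NP-hardness of delay-independent stability for delay-differential systems [5] and the undecidability of boundedness for a given closed loop with switching delays [6]. Here the delays are constant, and each individual delay vector poses a convex problem. Encodings of Diophantine problems by matrix powers and by return sets appear in [7]–[9]. Those works do not involve a controller that is free to depart from the encoded computation.

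Our method is as follows. First, we put the reduction of [1] in a dual form that certifies non-stabilizability. Then we use noise to force the inputs to carry out a prescribed matrix computation: any error in it excites a mode that is too expensive to correct. Finally, we adapt the coding techniques of Jones and Matiyasevich [10]–[12] to compress a Diophantine equation into one inequality in three delays.

*Notation:* $\mathbb N=\{0,1,\dots\}$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $|x|_P^2=x'Px$. The vector of ones is $\mathbf 1$. We write $x^+$ for $x_{t+1}$ when the index $t$ is omitted.

## II. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+\sum_{i=0}^k(B_i+\omega_t^iC_i)u_{t-d_i},\tag{1}$$
where $k\ge1$, $d_0=0$ and $d=(d_1,\dots,d_k)\in\mathbb N^k$. The noises are mutually independent i.i.d. scalar sequences with zero means and variances $\sigma_i^2$. As in [1], $A$ is always assumed invertible. The system is *rational* if its matrices and variances are rational. A special case is the *single-noise* system
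$$x_{t+1}=Ax_t+(B_0+\omega_tC_0)u_t+\sum_{i=1}^kB_iu_{t-d_i},\qquad \mathbf E\,\omega_t^2=\sigma^2.\tag{2}$$

**Definition 1.** The *stabilizing delay set* $\mathcal S$ consists of those $d$ for which some feedback
$$u_t=K_0x_t+\sum_{\tau=1}^{\max_i d_i}K_\tau u_{t-\tau}$$
gives $\mathbf E(|x_t|^2+|u_t|^2)\to0$ for all initial data. The gains may depend on $d$. The *delay margin* $D_{\max}$ is the supremum of all $D$ with $\{0,\dots,D\}^k\subseteq\mathcal S$, and is $-1$ if there is no such $D$.

**Definition 2.** An *exponential polynomial* is a function on $\mathbb N^k$ of the form
$$f(d)=\alpha M_k^{d_k}\cdots M_1^{d_1}\beta,$$
with a rational row $\alpha$, a rational column $\beta$ and invertible rational matrices $M_i$. The order of these matrices is the *size* of the representation. We call $f$ *integral* if its values are integers.

Direct sums and Kronecker products show that exponential polynomials form a ring. It contains the rational constants, each $d_i$, and the entries of $M^{d_i}$ for every invertible rational $M$. Multiplication by $\Lambda^{2+d_1+\dots+d_k}$, where $\Lambda>0$ is a common denominator of the data, makes $f$ integral and preserves its sign.

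We study two problems.

- Characterize the stabilizing delay sets of rational systems (1).
- Determine whether $D_{\max}$ can be computed from the data.

**Remark 1.** For each $d$, system (2) is an instance of the model in [1]. For $k=1$, the only term in (2) that the margin analysis of [1] excludes is $B_0u_t$.

## III. Main results

### A. Obstructions to stabilization

Consider the delay-free system
$$\eta^+=A\eta+H(d)u+\sum_\nu\omega^\nu C_\nu u,\qquad H(d)=B_0+\sum_{i=1}^kA^{-d_i}B_i,\tag{3}$$
where any finite number of independent noises is allowed. Define
$$\mathcal D_P(\eta,u)=|A\eta+H(d)u|_P^2+\sum_\nu\sigma_\nu^2|C_\nu u|_P^2-|\eta|_P^2 .$$
An *obstruction* is a nonzero matrix $P\ge0$ such that $\mathcal D_P(\eta,u)\ge0$ for all $\eta,u$.

The next lemma combines [1, Theorem 2], which uses Artstein's predictor [13], with standard convex duality. We include a proof for completeness. Controls are causal and square integrable at each time.

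**Lemma 1.** *For fixed $d$, the following statements about (3) are equivalent.*

*a) There is no obstruction.*

*b) There are $K$ and $P>0$ with $\mathcal D_P(\eta,K\eta)=-|\eta|^2$ for all $\eta$.*

*c) From every initial state, some control gives $\mathbf E|\eta_t|^2\to0$.*

*If (3) has the noise matrices and variances of (1), these statements are also equivalent to $d\in\mathcal S$.*

**Proof.** Clearly b) implies c). An obstruction makes $\mathbf E|\eta_t|_P^2$ nondecreasing under every control, so c) implies a).

Assume a), and write $H=H(d)$. For $X\ge0$ partitioned according to $(\eta,u)$, put
$$\mathcal L(X)=X_{11}-[A\ H]X[A\ H]'-\sum_\nu\sigma_\nu^2C_\nu X_{22}C_\nu'.$$
If no $\mathcal L(X)$ were positive definite, separation of convex cones would give a nonzero $P\ge0$ with $\operatorname{tr}(P\mathcal L(X))\le0$ for all $X\ge0$. Taking $X$ of rank one shows that $P$ would be an obstruction.

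Hence $\mathcal L(X)>0$ for some $X\ge0$, and so $X_{11}>0$. Set $K=X_{21}X_{11}^{-1}$. Since $X_{22}\ge KX_{11}K'$,
$$X_{11}>(A+HK)X_{11}(A+HK)'+\sum_\nu\sigma_\nu^2C_\nu KX_{11}K'C_\nu'.$$
The positive linear map on the right therefore has spectral radius below one. Summing the iterates of its adjoint on $I$ gives b).

For (1), let
$$\eta_t=x_t+\sum_{i=1}^k\sum_{j=1}^{d_i}A^{j-d_i-1}B_iu_{t-j},\qquad V_t=|\eta_t|_P^2+\sum_{i=1}^k\sigma_i^2\sum_{j=1}^{d_i}|C_iu_{t-j}|_P^2 .$$
Then $\eta_{t+1}=A\eta_t+Hu_t+\sum_{i=0}^k\omega_t^iC_iu_{t-d_i}$, and hence
$$\mathbf E(V_{t+1}-V_t)=\mathbf E\,\mathcal D_P(\eta_t,u_t).$$
Under b), the feedback $u_t=K\eta_t$ gives $\sum_t\mathbf E|\eta_t|^2<\infty$, so $d\in\mathcal S$. If $P$ is an obstruction, then for suitable initial data $\mathbf EV_t\ge V_0>0$ under every control, so $d\notin\mathcal S$. ∎

The last argument also shows that nonlinear or time-varying controllers do not enlarge $\mathcal S$.

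### B. Characterization of stabilizing delay sets

The main construction is the following.

**Lemma 2.** *Given integral exponential polynomials $f_j,g_j$, $1\le j\le l$, one can compute rational matrices for (2), with $A$ invertible, such that for all $d\in\mathbb N^k$ and $\sigma\in[0,1]$:*

*a) if $f_j(d)^2>\sigma^4g_j(d)^2$ for some $j$, then $d\in\mathcal S$;*

*b) if $f_j(d)^2+1\le\sigma^4g_j(d)^2$ for all $j$, then $d\notin\mathcal S$.*

*The dimensions depend only on $k$, $l$ and the sizes of the given representations.*

**Proof.** See Appendix A. ∎

**Theorem 1.** *For $S\subseteq\mathbb N^k$, the following statements are equivalent.*

*a) $S$ is the stabilizing delay set of a rational system (1) with $A$ invertible.*

*b) $S$ is the stabilizing delay set of a rational single-noise system (2) with $A$ invertible and $\sigma=1$.*

*c) $S$ is a finite Boolean combination of sets $\{d:f(d)>0\}$, where each $f$ is an exponential polynomial.*

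*Each of these descriptions can be computed from any other.*

**Proof.** The implication b) $\Rightarrow$ a) is immediate.

a) $\Rightarrow$ c). Regard the entries of $H$ as free variables. The absence of an obstruction is a first-order condition over the reals with rational coefficients. By Tarski–Seidenberg quantifier elimination [14], it is equivalent to a computable Boolean combination of rational polynomial inequalities in $H$. The entries of $H(d)$ are exponential polynomials, so Lemma 1 gives c).

c) $\Rightarrow$ b). We may take every $f$ integral. Then $f>0$ is equivalent to $2f-1>0$, and its negation is equivalent to $1-2f>0$. Thus $S$ is a finite intersection of sets
$$\{h_1>0\}\cup\dots\cup\{h_l>0\},$$
where the $h_j$ are exponential polynomials with odd integer values.

Apply Lemma 2 with $f_j=h_j+1$, $g_j=h_j-1$ and $\sigma=1$. Since $f_j^2-g_j^2=4h_j$, case a) of the lemma holds on this union and case b) holds off it.

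Finally, take the direct sum of the resulting systems, driven by the same noise. It is stabilizable if every summand is. Conversely, an obstruction for one summand, padded with zeros, is an obstruction for the sum. ∎

**Corollary 1.** *For every rational system (1), one can compute a rational system (2) that is stabilizable at exactly those delays at which the first is not.*

## IV. Application

We now turn to the delay margin. Theorem 1 and the nine-unknowns theorem [11] already give undecidability for nine delays. The next lemma lowers this number to three and removes the dependence on the exact variance.

**Lemma 3.** *Given $p\in\mathbb Z[z_1,\dots,z_\nu]$, one can compute integral exponential polynomials $f\ge1$ and $g\ge0$ on $\mathbb N^3$ such that:*

*a) if $p$ has no zero in $\mathbb N^\nu$, then $f>g$ everywhere;*

*b) if $p$ has such a zero, then $g/f$ is unbounded.*

*Their sizes are bounded in terms of $\nu$ and $\deg p$.*

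**Proof.** See Appendix B. ∎

**Theorem 2.** *There is an algorithm that assigns to each Turing machine a system (2) with $k=3$, rational matrices, invertible $A$ and dimensions bounded by an absolute constant, such that:*

*a) if the machine does not halt, then $D_{\max}=\infty$ for every $\sigma\in[0,1]$;*

*b) if it halts, then $D_{\max}=\infty$ for $\sigma=0$, and $D_{\max}<\infty$ for every $\sigma>0$.*

*In particular, for every fixed $\sigma\in(0,1]$, finiteness of $D_{\max}$ is undecidable.*

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is one integer polynomial $p(e,z)$ such that machine number $e$ halts exactly when $p(e,\cdot)$ has a zero in $\mathbb N^\nu$. Apply Lemma 3 to $p(e,\cdot)$, and then Lemma 2 with $l=1$. The dimensions are bounded independently of $e$.

If there is no zero, then $f^2>\sigma^4g^2$ everywhere for $\sigma\le1$. For $\sigma=0$ this inequality holds in either case, because $f\ge1$.

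If there is a zero and $0<\sigma\le1$, some $d$ satisfies $\sigma^4g^2\ge2f^2\ge f^2+1$. Hence $d\notin\mathcal S$. An obstruction remains one when $\sigma$ increases, which covers $\sigma>1$. ∎

**Remark 2.** For rational systems, membership in $\mathcal S$ is decidable by Theorem 1. Therefore no computable function of the data bounds all finite margins. Moreover, the supremum of the variances tolerated at all delays is either $0$ or at least $1$ in Theorem 2, so it cannot be approximated within any factor.

The next result shows that the noise is responsible for this behavior. Its proof is the usual gap argument for vanishing sums of powers.

**Theorem 3.** *Let (1) be rational, with $A$ invertible and all $\sigma_i=0$. Then $\mathbb N^k\setminus\mathcal S$ is a computable finite union of sets defined by linear equations and congruences. In particular, $D_{\max}$ is computable.*

**Proof.** By Lemma 1 and the Hautus test, $d\notin\mathcal S$ exactly when, for some eigenvalue $\lambda$ of $A$ with $|\lambda|\ge1$, all maximal minors of
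$$\Big[\lambda I-A\quad B_0+\sum_{i=1}^k\lambda^{-d_i}B_i\Big]$$
vanish. Each minor has the form $\sum_jc_j\lambda^{e_j(d)}$, with nonzero $c_j\in\mathbb Q(\lambda)$ and integer linear forms $e_j$. If $\lambda$ is a root of unity, its vanishing depends only on congruence classes of $d$.

Otherwise, Kronecker's theorem provides an archimedean or $p$-adic absolute value on $\mathbb Q(\lambda)$ with $|\lambda|_*\ne1$. A vanishing sum splits into minimal vanishing subsums. In one of these, order the terms by decreasing $|\lambda^{e_j}|_*$ and divide by $\lambda^{e_1}$.

Suppose that the differences $e_i-e_1$, $i\le j$, have been bounded and that further terms remain. The first $j$ terms then sum to one of finitely many nonzero numbers. The remaining terms must cancel this sum, and their total is at most a computable constant times $|\lambda^{e_{j+1}-e_1}|_*$. This bounds $e_{j+1}-e_1$.

By induction, there is a computable finite list of splittings and exponent differences for which the minor vanishes. Each is a system of linear equations in $d$. Integer programming now decides whether $\mathcal S=\mathbb N^k$. If not, a finite search finds $D_{\max}$. ∎

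**Remark 3.** For $k=1$, Theorem 1 shows that deciding $D_{\max}=\infty$ is equivalent to an orbit problem: does the forward orbit of a rational point under an invertible rational matrix stay in a given semialgebraic set defined over $\mathbb Q$? This includes the Positivity Problem for linear recurrences, which meets known difficulties of Diophantine approximation at order six [15]. Recent preprints announce algorithms for the Skolem Problem [16] and for positivity of simple recurrences [17]. We know of none for the general case.

## V. Examples

**Example 1.** Consider the multi-path routing model of [1] with two paths,
$$x_{t+1}=\begin{bmatrix}2&-1\\1&2\end{bmatrix}x_t+\gamma_t^0u_t+\gamma_t^1u_{t-d}.$$
The $\gamma_t^i\in\{0,1\}$ are independent, and each packet is lost with probability $1/9$. Identify $\mathbb R^2$ with $\mathbb C$ and put $\lambda=2+\mathrm i$. Then $H(d)=\frac89(1+\lambda^{-d})$, and
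$$\min_u\Big(|\lambda\eta+H(d)u|^2+\tfrac{16}{81}|u|^2\Big)=\frac{5|\eta|^2}{1+4|1+\lambda^{-d}|^2}.$$
If $|1+\lambda^{-d}|>1$, the minimizer stabilizes (3). Otherwise $P=I$ is an obstruction. The inequality is equivalent to $2\operatorname{Re}\lambda^d+1>0$, so
$$\mathcal S=\{d:\operatorname{Re}(2+\mathrm i)^d\ge0\}=\{0,\dots,3\}\cup\{11,\dots,16\}\cup\{24,\dots,30\}\cup\cdots .$$
Since $\lambda/\bar\lambda=(3+4\mathrm i)/5$ is not a root of unity, $\mathcal S$ has density $1/2$ in every arithmetic progression. Thus $D_{\max}=3$, but stabilizability returns infinitely often and aperiodically.

**Example 2.** Take $k=2$ and $h=1-2(d_1^2-2d_2^2-1)^2$ in the proof of Theorem 1. The resulting single-noise system is stabilizable exactly at the solutions of Pell's equation,
$$(d_1,d_2)=(1,0),\ (3,2),\ (17,12),\ (99,70),\ \dots$$
Replacing $h$ by $-h$ gives a system that is stabilizable everywhere except at these points.

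## VI. Conclusion

We have characterized the stabilizing delay sets of rational systems (1) with invertible $A$. The delay margin is computable without noise, and uncomputable with one noise and three delays. Computability for one or two delays is not settled here. Our construction uses several inputs and different matrices $B_i$ on different paths, so it also leaves open the single-input case and the routing model with a common input matrix.

## Appendix A: Proof of Lemma 2

Notation is local to each appendix. Put $s=\sigma^2$, $a=5/4$ and $b=3/4$, so that $a^2=1+b^2$. We first build a system (3) with many noises of variance $s^2$, and then replace them by one noise of variance $\sigma^2$.

**Step 1: Construction.** Take the direct sum of the representations of all $f_j,g_j$, and divide all its data by a large integer $\Lambda\ge2$. This gives rational matrices $\alpha,\beta,\gamma$ of norm at most $1$, and invertible rational $\rho\times\rho$ matrices $F_i$ with $\|F_i\|\le1/2$, such that
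$$\alpha\Pi\beta=\delta\operatorname{diag}(f_j(d)),\qquad\gamma\Pi\beta=\delta\operatorname{diag}(g_j(d)).\tag{4}$$
Here $\Pi=F_k^{d_k}\cdots F_1^{d_1}$ and $\delta=\Lambda^{-2-d_1-\dots-d_k}$. In particular, $|g_j(d)|\le1/\delta$. Let $N=3kl\Lambda^{8k}$.

The states are $x\in\mathbb R^l$ and, for $1\le i\le k$, $\bar z_i,z_i\in\mathbb R^\rho$ and $y_i\in\mathbb R$. The inputs are $v,w_i\in\mathbb R^l$, $v_i,h_i\in\mathbb R^\rho$ and $e=(e_0,\dots,e_k)\in\mathbb R^l\times\mathbb R^{k\rho}$. With $v_0=\beta v$, set
$$\begin{aligned}
x^+&=ax+b\alpha v_k+e_0+\omega^0\gamma v_k+\sum_{i=1}^k\omega^iw_i,\\
\bar z_i^+&=F_i^{-1}\bar z_i+h_i+\bar\omega^iv_{i-1},\\
z_i^+&=F_i^{-1}z_i+F_i^{d_i}h_i+e_i+\bar\omega^iv_i,\\
y_i^+&=Ny_i+N^{-d_i}\mathbf 1'w_i+\tilde\omega'e.
\end{aligned}\tag{5}$$
All $\omega^i$, $\bar\omega^i$ and components of $\tilde\omega$ are independent, with variance $s^2$.

The only coefficients that depend on $d$ are $F_i^{d_i}$ and $N^{-d_i}$. Each is the $(-d_i)$-th power of the corresponding diagonal block of the state matrix. Hence (5) has the form (3), with rational $A,B_i,C_\nu$ independent of $d$ and $\sigma$.

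Define $\zeta_i=z_i-F_i^{d_i}\bar z_i$ and $r_i=v_i-F_i^{d_i}v_{i-1}$, and let $r=(r_1,\dots,r_k)$. Then
$$\zeta_i^+=F_i^{-1}\zeta_i+e_i+\bar\omega^ir_i,\qquad|v_k-\Pi\beta v|\le\sum_i|r_i|\le\sqrt k\,|r|.\tag{6}$$
Thus an error $r_i$ in computing $\Pi\beta v$ excites the unstable mode $\zeta_i$.

**Step 2: Stabilization in case a).** Let $f_j^2>s^2g_j^2$, and let $\varepsilon_j$ be the $j$-th unit vector of $\mathbb R^l$. Always use $h_i=-F_i^{-1}\bar z_i$. All other inputs are zero except as follows.

- At $t=0$, use $e_0=-ax$ and $e_i=-F_i^{-1}\zeta_i$. Then $x=0$ and $\zeta_i=0$ at $t=1$.
- At $t=1$, use $w_i=-N^{d_i+1}y_i\varepsilon_j$. Then $y_i=0$, $\zeta_i=0$ and $x\in\mathbb R\varepsilon_j$ at $t=2$.
- For $t\ge2$, use $v=\chi x$ and $v_i=F_i^{d_i}v_{i-1}$, with a scalar gain $\chi$.

In the last phase $y_i$ and $\zeta_i$ stay zero, and
$$x^+=\big(a+\chi\delta(bf_j+\omega^0g_j)\big)x.$$
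For the best $\chi$, the second moment of this factor is
$$\frac{a^2s^2g_j^2}{b^2f_j^2+s^2g_j^2}<1.$$
Hence $x$ tends to zero in mean square, and so does $\bar z_i^+=\bar\omega^iv_{i-1}$. System (5) therefore satisfies Lemma 1c).

**Step 3: An obstruction in case b).** Now every $g_j$ is nonzero, and
$$0\le f_j^2/g_j^2\le s^2-\delta^2\le s^2(1-\delta^2).$$
So $s\ge\delta$, and $\Delta=\operatorname{diag}(f_j/g_j)$ satisfies $\|\Delta\|\le s\sqrt{1-\delta^2}\le1$. Set
$$\kappa=\frac{8k}{s^2\delta^2},\qquad\mu_i=\frac{s^2(N^2-1)N^{2d_i}}{l},\qquad\mu=\sum_i\mu_i.$$
The choice of $N$ gives $(N^2-1)N^{2\max_i d_i}\ge8kl\delta^{-8}$. Therefore
$$\mu s^2\ge8ks^4\delta^{-8}\ge\kappa.\tag{7}$$

Consider the nonzero positive semidefinite form
$$V=|x|^2+\kappa\sum_i|\zeta_i|^2+\sum_i\mu_iy_i^2.$$
For a given state and input, $\mathbf EV^+=T_0+\sum_{i=1}^k(T_i+U_i)$, where
$$\begin{aligned}
T_0&=|ax+b\alpha v_k+e_0|^2+s^2|\gamma v_k|^2+\kappa s^2|r|^2+\mu s^2|e_0|^2,\\
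T_i&=\kappa|F_i^{-1}\zeta_i+e_i|^2+\mu s^2|e_i|^2,\\
U_i&=\mu_i(Ny_i+N^{-d_i}\mathbf 1'w_i)^2+s^2|w_i|^2 .
\end{aligned}$$

By (4), $(\alpha-\Delta\gamma)\Pi\beta=0$. Hence (6) gives $|\alpha v_k-\Delta\gamma v_k|\le2\sqrt k|r|$, and so
$$a|x|\le|ax+b\alpha v_k+e_0|+b\sqrt{1-\delta^2}\,s|\gamma v_k|+2b\sqrt k|r|+|e_0|.$$
The Cauchy–Schwarz inequality yields
$$a^2|x|^2\le\Big(1+b^2(1-\delta^2)+\frac{4b^2k}{\kappa s^2}+\frac1{\mu s^2}\Big)T_0.$$
The third term in parentheses equals $b^2\delta^2/2$. By (7), the fourth is at most $\delta^2/8\le b^2\delta^2/2$. Thus $T_0\ge|x|^2$.

Next, $2|\zeta_i|\le|F_i^{-1}\zeta_i+e_i|+|e_i|$. Together with (7), this gives $T_i\ge\kappa|\zeta_i|^2$. Finally, Cauchy–Schwarz gives
$$N^2y_i^2\le\Big(\frac1{\mu_i}+\frac{lN^{-2d_i}}{s^2}\Big)U_i=\frac{N^2}{\mu_i}U_i.$$
Adding these bounds gives $\mathbf EV^+\ge V$, so $V$ defines an obstruction for (5).

**Step 4: Reduction to one noise.** Write (5) in the form (3), with noise matrices $C_1,\dots,C_L$. Add states $p_1,\dots,p_L$ and an input $h$, each of the dimension of $\eta$. With one noise $\omega$ of variance $\sigma^2$, set
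$$\begin{aligned}
\eta^+&=A\eta+H(d)u+\omega h,\\
p_1^+&=ap_L+bh+\omega C_1u,\\
p_\nu^+&=p_{\nu-1}+\omega C_\nu u,\qquad2\le\nu\le L.
\end{aligned}\tag{8}$$
The state matrix is invertible and block diagonal with first block $A$. So (8) is the system (3) associated with a single-noise system (2), which is the system we construct.

For $P\ge0$, let $\hat V=|\eta|_P^2+\sigma^2\sum_\nu|p_\nu|_P^2$. Since $a^2=1+b^2$ and $s^2=\sigma^4$,
$$\mathbf E\hat V^+-\hat V=\mathcal D_P(\eta,u)+\sigma^2|bp_L+ah|_P^2,\tag{9}$$
where $\mathcal D_P$ refers to (5). In case b), identity (9) turns the obstruction of Step 3 into one for (8).

In case a), take $K,P$ from Lemma 1b) for (5), and use $u=K\eta$ and $h=-(b/a)p_L$. By (9), $\sum_t\mathbf E|\eta_t|^2<\infty$. Moreover, $p_1^+=p_L/a+\omega C_1K\eta$. The $p_\nu$ therefore form a stable linear system whose input tends to zero in mean square. Thus (8) satisfies Lemma 1c). The last assertion of Lemma 1 completes the proof. ∎

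## Appendix B: Proof of Lemma 3

The digit coding in Step 1 follows Matiyasevich and Jones [10], [11]. Reading central binomial coefficients from their generating function also comes from their work; see [12]. The representations with few unknowns in [12] allow compound expressions as exponents, which Definition 2 does not. Steps 2–4 overcome this restriction.

**Step 1: Coding.** Fix an even $m\ge2$ with $m>\deg p$. Put $n=m^\nu$, $\ell=(m+1)n+1$ and $X=b^{m+1}$. In this step, $b$ is a power of two with $b\ge b_0$, where $b_0\ge2$ is large and computable from $p$, and $c$ is an integer with $|c|\le2b^\ell$.

The *code* of $z\in\{0,\dots,b-1\}^\nu$ is $\sum_iz_iX^{m^{i-1}}$. It is smaller than $X^n=b^{\ell-1}$. If $c$ is the code of $z$, then
$$(1+c)^{m-1}=\sum_\alpha\mu_\alpha z^\alpha X^{n(\alpha)},\qquad n(\alpha)=\sum_i\alpha_im^{i-1}.$$
Here $\alpha$ runs over the multi-indices of total degree below $m$. The $\mu_\alpha$ are multinomial coefficients, which divide $(m-1)!$, and the $n(\alpha)$ are distinct and below $n$.

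Writing $p=\sum p_\alpha z^\alpha$, define
$$U=(1+c)^{m-1}\sum_\alpha\frac{(m-1)!}{\mu_\alpha}p_\alpha X^{n-n(\alpha)}+b^m\sum_{j=0}^{2n}X^j .$$
If $c$ is the code of $z$, then $U=\sum_{j=0}^{2n}(b^m+t_j)X^j$, where $t_n=(m-1)!\,p(z)$. Each $|t_j|$ is at most a constant times $b^{m-1}$, and hence less than $b^m$. So the numbers $b^m+t_j\in(0,2b^m)$ are the base-$X$ digits of $U$.

Choose a power $W\ge X^{2n+1}$ of $b$, with exponent depending only on $m$ and $\nu$, such that $c^m$, $|c|$ and $|U|$ are below $W/2$ for all $b,c$ under consideration. Put $Z=W^6$ and
$$\begin{aligned}
S&=c^m+(W+c)W^2+(W+U)W^4,\\
T&=\Big(W-1-(b-1)\sum_iX^{m^{i-1}}\Big)W^2+(b^m-1)X^nW^4,\\
R(c,b)&=(S+T)Z^2+(Z-1-T)Z+(Z-1-S).
\end{aligned}$$

Compare the three base-$W^2$ digits of $S$ and $T$. The middle digits have no common binary one exactly when $c$ is a code. Indeed, this condition says that $(W+c)\bmod W$ is a code, and for $c<0$ that residue exceeds $W/2$. If $c$ is a code, the top digits have no common binary one exactly when $t_n=0$.

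Let $\operatorname{s}(\cdot)$ denote the binary digit sum. Since $S,T\ge0$ and $S+T<Z$,
$$\operatorname{s}(R)=2\log_2Z+\operatorname{s}(S+T)-\operatorname{s}(S)-\operatorname{s}(T)\le2\log_2Z.$$
Equality holds exactly when $S$ and $T$ have no common binary one. By Kummer's theorem, $\operatorname{s}(R)$ is the exponent of $2$ in $\binom{2R}R$. Writing $Z^2=b^\kappa$, we obtain
$$b^\kappa\ \Big|\ \binom{2R(c,b)}{R(c,b)}\iff c\text{ is the code of a zero of }p.\tag{10}$$

Also $R(c,b)\ge b$. As an element of $\mathbb Z[c,b]$, $R$ has degree $m$ in $c$, with leading coefficient $b^\kappa-1$. Let $J-1\ge1$ be its degree in $b$.

**Step 2: A test in three variables.** Put $v=2d_1+1$, $w=d_2$ and $q=d_3$. Define the rational numbers
$$r=\frac wv,\qquad b=(v-1-2r^2)^2,\qquad y=q-b^J-\frac{2^v}{b^{\kappa+1}},$$
$$\hat c=\frac1{2y}\Big(y^2-\frac{4^w}{b^{2\kappa}(1-2^{2-v})}\Big).$$
Where they are defined and $r\neq0$, let $F(d)$ be the sum of the squares of
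$$\frac{v_0}v,\quad\frac{b_0}b,\quad\frac2r,\quad\frac{8mr}v,\quad\frac{\hat c}{b^\ell},\quad\Big(\frac32\Big)^v\big(R(\hat c,b)-r\big).\tag{11}$$

Below, $\ll$ denotes inequality up to a factor $\Gamma v^\Gamma$, where $\Gamma$ is computable from $p$ and independent of $v_0$. The integer $v_0\ge3$ is chosen so that each of the finitely many comparisons between a polynomial and an exponential below holds for $v\ge v_0$. It is therefore computable.

We use the expansion
$$\Phi=\frac{2^w}{\sqrt{1-2^{2-v}}}=\sum_{i\ge0}\binom{2i}i2^{w-iv},\tag{12}$$
in which each term is at most half the preceding one for $v\ge3$. Put $\phi=\Phi/b^\kappa$.

**Step 3: If $F(d)\le1$, then $p$ has a zero.** In this case
$$v\ge v_0,\qquad2\le r\le\frac v{8m},\qquad b_0\le b\le v^4,\qquad|\hat c|\le b^\ell.$$
The definition of $\hat c$ gives $(y-\hat c)^2=\phi^2+\hat c^2$. We have $\phi\ge4^v/v^{4\kappa}$, whereas $y-\hat c\ge-b^J-2^v-b^\ell>-\phi$. So $y-\hat c$ is the positive square root, and
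$$|y-\hat c-\phi|\le\hat c^2/(2\phi)\ll4^{-v}.$$

Write $w=i_0v-j$, where $i_0=\lceil r\rceil$ and $0\le j<v$. The terms of (12) with $i<i_0$ are integers, and $4^{i_0}\le4\cdot2^{v/(4m)}$. Define a truncation $Y$ of (12) as follows.

- If $j\le v/(2m)$, keep the terms with $i\le i_0$. The denominator of $Y$ is a power of two not exceeding $2^{v/(2m)}$, and $\Phi-Y\ll2^{-3v/4}$.
- Otherwise keep the terms with $i<i_0$. Then $Y$ is an integer, and $\Phi-Y\ll2^{-v/(4m)}$.

Set
$$c=y-\frac Y{b^\kappa}=q-b^J-\frac{2^v}{b^{\kappa+1}}-\frac Y{b^\kappa}.\tag{13}$$
In each case $|c-\hat c|$ obeys the stated bound for $\Phi-Y$. In particular, $|c|\le2b^\ell$.

The numerators and denominators of $b$ and $r$ are at most $v^8$. In the first case, the rational number $R(c,b)-r$ thus has denominator $\ll2^{v/2}$. By (11), its absolute value is $\ll(2/3)^v$. In the second case, its denominator is $\ll1$ and its absolute value is $\ll2^{-v/(4m)}$. Since $2\sqrt2<3$, the product of the denominator and the absolute value is below one in both cases. Hence
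$$R(c,b)=r.\tag{14}$$

We next show that $r$ is an integer. Suppose that a prime $\pi$ divides its denominator. Then $\pi$ is odd, and the $\pi$-adic absolute values satisfy $|b|_\pi=|r|_\pi^4>1$. In (14), viewed as an equation for $c$, the leading coefficient has $\pi$-adic absolute value at least $1$, and the others at most $|b|_\pi^{J-1}$. Thus $|c|_\pi\le|b|_\pi^{J-1}$. But every term on the right of (13) other than $b^J$ is $\pi$-integral, so $|c|_\pi=|b|_\pi^J$. This is a contradiction.

Therefore $r$ and $b$ are integers and $j=0$. It follows that $Y$ is an integer with
$$Y\equiv\binom{2r}r\pmod{2^v}.\tag{15}$$
The denominator of $c$ divides $b^{\kappa+1}$ by (13). It also divides $b^\kappa-1$, by (14) and the rational root theorem. So $c$ is an integer.

Multiplying (13) by $b^\kappa$ now gives $b\mid2^v$, so $b$ is a power of two. Since $b^{\kappa+1}\le v^{4\kappa+4}\le2^v$, we also have $b^{\kappa+1}\mid2^v$. Then (13) gives $b^\kappa\mid Y$. By (14), (15) and (10), $p$ has a zero.

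**Step 4: If $p$ has a zero, then $F\to0$ along a sequence with $v\to\infty$.** Let $b=4^i$ with $i\to\infty$, and let $c$ be the code of a fixed zero. Put
$$r=R(c,b),\qquad v=2r^2+1+2^i,\qquad w=rv.$$
Define $Y$ as in Step 3, with $j=0$. By (10) and (15),
$$q=c+b^J+2^v/b^{\kappa+1}+Y/b^\kappa$$
is a natural number for large $i$. These values of $v,w,q$ reproduce $r$ and $b$ in Step 2, and give $y=c+Y/b^\kappa\ge4^v/b^\kappa$.

Since
$$\hat c=(y-\phi)-\frac{(y-\phi)^2}{2y},$$
we have $|\hat c-c|\ll2^{-3v/4}$. The last quantity in (11) tends to zero because $3/2<2^{3/4}$. The other five tend to zero because $r\ge b$, $v\ge2r^2$ and $0\le c<b^{\ell-1}$.

**Step 5: Clearing denominators.** After expansion, $b_1=v^4b$ and $y_1=v^{4J}b_1^{\kappa+1}y$ are integer polynomials in $v,w,q,2^v$. Let $g_0$ be a sufficiently high even power of
$$2vw\,2^v(2^v-4)\,b_1y_1.$$
Then $F$ is defined wherever $g_0\ne0$. There $F=f_0/g_0$, where $f_0$ is a sum of squares of integer polynomials in $v,w,q,2^v,3^v,2^w$. Put
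$$f=vf_0+1,\qquad g=vg_0.$$

If $p$ has no zero, Step 3 gives $f>g$ where $g_0\ne0$, and elsewhere $f\ge1>0=g$. If $p$ has a zero, Step 4 gives $f/g\le F+1/v\to0$ along a sequence. All degrees above are bounded in terms of $m$ and $\nu$, and hence so are the sizes of $f$ and $g$. ∎
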